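# Sharp Lower Bounds for Extremely Sparse Edge-Exchangeable Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Kilian (2026) constructed edge-exchangeable multigraphs with $N$ vertices and $\Theta(N(\log N)^a)$ edges. We determine how much structure such sparsity allows, for all graph frequency models and all edge-exchangeable sequences that add one edge per step. Suppose that the graph obtained by merging parallel edges eventually has average degree at least $d>2$ and a component containing at least a fraction $\gamma<1$ of the vertices. Then the multigraph has $\Omega(N(\log N)^a)$ edges, where
$$d^{1/a}=(1+\gamma)^{1/a}+(1-\gamma)^{1/a}.$$
A new generative model attains this order for every $d$ and $\gamma$. If the edge count is $N(\log N)^{O(1)}$ and one component contains almost all vertices, then along a subsequence the simple graph is within $o(N)$ edges of a forest of stars.

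## 1 Introduction

A useful network model should produce few edges, and it should arrange them into something richer than a tree. Node-exchangeable models fail the first requirement, since their graphs are dense or empty. Two ways of recovering sparsity are the random measures of Caron & Fox (2017) and *edge exchangeability* (Crane & Dempsey, 2016; Cai et al., 2016).

Both frameworks now reach the *extremely sparse* regime, in which the number of edges per vertex is slowly varying. Kilian et al. (2025) did this for Caron–Fox graphs. Kilian (2026) did it for edge-exchangeable multigraphs, obtaining $\Theta(N(\log N)^a)$ edges for any $a>0$. His RapidBeta process gives $a=1$.

An edge-exchangeable multigraph repeats many edges, so its shape is best read from the underlying simple graph. Janson (2018) gave two examples in which that graph has $\Theta(N)$ edges. One has bounded degrees and the other consists mostly of stars. Kilian (2026) suggests that conceding a slowly varying factor buys a richer structure, and reports a giant component in simulations.

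We compute what the factor can buy. Average degree $d>2$ in the simple graph costs a factor $(\log N)^{\log_2 d}$. Requiring a giant component raises the exponent by an explicit amount, which diverges as the component approaches the whole graph. To our knowledge, no earlier lower bound of this kind is known. Janson (2018) gives general formulas for the mean vertex and edge counts and evaluates them in examples. Cai et al. (2016) bound the simple edge count for product weights with power-law tails, and Eriksson (2025) characterizes eventual connectedness.

Section 2 defines the models. Section 3 states the lower bounds, and Section 4 introduces the model that attains them. The proofs are in the appendix.

## 2 Edge-exchangeable graph sequences

### 2.1 Two Classes of Models

Let $(\mathcal G_t)_{t\ge1}$ be a growing sequence of loopless multigraphs without isolated vertices. Write $N_t$ for the number of vertices and $N_t^{(e)}$ for the number of edges, counted with multiplicity.

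**Definition 2.1.** The sequence is *standard* if $N_t\to\infty$ a.s. and it has one of the following two forms.

- **Graph frequency model** (Cai et al., 2016). There are possibly random numbers $w_{ij}=w_{ji}\in[0,1]$, for $i\ne j$ in $\mathbb N$, with $\Lambda=\sum_{i<j}w_{ij}<\infty$. Given these, each step adds the edge $\{i,j\}$ with probability $w_{ij}$, independently over pairs and steps.
- **Single-edge model** (Crane & Dempsey, 2016). Each step adds exactly one edge, and the law is invariant under finite permutations of the steps.

The model of Kilian (2026) is the case $w_{ij}=w_iw_j$, where the $w_i$ are the atoms of a Poisson process. We assume no product form and no regularity of the $w_{ij}$.

Some restriction on dependence within a step is needed. Adding a fresh copy of $K_5$ at each step is invariant under permutations of the steps, and gives average degree 4 with linearly many edges.

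### 2.2 The Simple Graph

Merging parallel edges gives a simple graph $\overline{\mathcal G}_t$. We use the following statistics of this graph:

- $E_t$, its number of edges, and $d_t=2E_t/N_t$, its average degree;
- $C_t$, the number of vertices in its largest component;
- $K_t$, its number of *inner edges*, those whose endpoints both have degree at least two.

Every edge on a cycle is inner, and deleting the inner edges leaves a forest of stars.

## 3 The Limits of Extreme Sparsity

For $d>2$ and $\gamma\in[0,1)$, define $a(d,\gamma)>1$ by
$$\Big(\frac{1+\gamma}{d}\Big)^{1/a}+\Big(\frac{1-\gamma}{d}\Big)^{1/a}=1. \tag{1}$$
The left side increases from $2/d$ to $2$ as $a$ runs over $[1,\infty)$, so the solution exists and is unique.

**Theorem 3.1.** *Let $(\mathcal G_t)$ be standard, $d>2$ and $\gamma\in[0,1)$. Almost surely, if $d_t\ge d$ and $C_t\ge\gamma N_t$ for all large $t$, then*
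$$N_t^{(e)}=\Omega\big(N_t(\log N_t)^{a(d,\gamma)}\big).$$

For example, $a(d,0)=\log_2d$ and $a(4,0.9)\approx2.63$. In particular, every standard sequence with the RapidBeta rate $N_t^{(e)}=O(N_t\log N_t)$ has $\liminf d_t\le2$.

At $d=2$ there is no cost at all. Fix a triangle, and at each step choose with equal probability between adding a random edge of the triangle and attaching a new leaf to its first vertex. Then $d_t=2$ eventually, and $N_t^{(e)}\sim2N_t$.

The next result bounds the number of inner edges at every polylogarithmic rate, including rates below $N\log N$. For $\gamma\in[0,1]$, set
$$\Psi(a,\gamma)=\begin{cases}\tfrac12(2^a-1)(1-\gamma),&0\le a\le1,\\[3pt] \tfrac12\big[(1+\gamma)^{1/a}+(1-\gamma)^{1/a}\big]^a-\tfrac12(1+\gamma),&a\ge1.\end{cases}$$
This function is continuous, is nonincreasing in $\gamma$, and vanishes at $\gamma=1$.

**Theorem 3.2.** *Let $(\mathcal G_t)$ be standard, $a\in[0,\infty)$ and $\gamma\in[0,1]$. Almost surely, if*
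$$\liminf_{t\to\infty}\frac{\log(N_t^{(e)}/N_t)}{\log\log N_t}\le a\qquad\text{and}\qquad\liminf_{t\to\infty}\frac{C_t}{N_t}\ge\gamma,$$
*then $\liminf_{t\to\infty}K_t/N_t\le\Psi(a,\gamma)$.*

For $\gamma=1$, the simple graph is within $o(N_t)$ edges of a star forest along a subsequence. If the edge count grows regularly, this holds at all times.

**Theorem 3.3.** *Let $(\mathcal G_t)$ be standard and $a>0$. Almost surely, if $N_t^{(e)}/(N_t(\log N_t)^a)$ has a limit in $(0,\infty)$ and $C_t\sim N_t$, then $K_t=o(N_t)$ and $d_t\to2$.*

**Corollary 3.4.** *Let $w_{ij}=w_iw_j$, where $\{w_i\}$ is a Poisson process on $[0,1]$ whose rate density satisfies $\int_0^1w\nu(w)\,dw<\infty$ and $\nu(w)\sim cw^{-2}(\log(1/w))^{-a-1}$ as $w\downarrow0$, with $a,c>0$. Then almost surely*
$$C_t/N_t=1-O((\log t)^{-a}),\qquad K_t=o(N_t),\qquad d_t\to2.$$

The corollary covers the extremely sparse RapidBeta graphs. It confirms the giant component seen by Kilian (2026), and shows that to first order these graphs have the same shape as the star example of Janson (2018). By Theorem 3.3, no choice of edge probabilities avoids that shape while keeping the same edge asymptotics and a component of size $(1-o(1))N_t$.

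Finally, we let the degree grow. Call a $C^1$ function $H:[0,\infty)\to[0,\infty)$ a *gauge* if $H'$ is positive and regularly varying, $H'(x)\to0$, and $xH'(x)\to\infty$. Then $e^{H(\log N)}$ is slowly varying and outgrows every power of $\log N$.

**Theorem 3.5.** *Let $(\mathcal G_t)$ be standard and $H$ a gauge. Almost surely, if*
$$\log d_t\ge(1-o(1))\big[H(\log N_t)-H(\tfrac12\log N_t)\big],$$
*then $\log(N_t^{(e)}/N_t)\ge(1-o(1))H(\log N_t)$.*

Take $H(x)=\log^2(2+x)/(2\log2)$. A simple graph with $\Omega(N\log N)$ edges then requires
$$N\exp\Big\{\Big(\frac1{2\log2}-o(1)\Big)(\log\log N)^2\Big\}$$
edges in the multigraph.

The proofs express the graph counts as tails of three random variables $U,V,Y$, with $Y\le U+V$ up to an exponentially tailed error. The Poissonization is that of Janson (2018). The predominance of leaves reflects the predominance of singletons in urn schemes with rapid variation (Gnedin et al., 2007).

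Testing a tail inequality against truncated moments is a device of Rudin (1973) and Foss & Korshunov (2007), who treat independent summands. The change of behaviour at $a=1$ is familiar for sums of dependent, regularly varying risks (Barbe et al., 2006; Kley & Klüppelberg, 2015). Our variables need be neither independent nor regularly varying.

## 4 Attachment by rank

Fix summable weights $w_2,w_3,\ldots\in(0,1]$ and parameters $s\in(0,1]$ and $\theta\in[0,1]$. Put $k_i=\lceil(i-1)^s\rceil$. The *rank attachment model* is the graph frequency model with
$$w_{ij}=w_i\Big(\frac{\theta}{k_i}\mathbf 1_{\{j\le k_i\}}+(1-\theta)\mathbf 1_{\{j=1\}}\Big),\qquad j<i.$$
Vertex $i$ spreads a share $\theta$ of its weight evenly over the first $k_i$ vertices and gives the rest to vertex 1. Increasing $s$ makes light vertices meet each other more often. This creates cycles, but it also creates isolated edges.

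**Theorem 4.1.** *Suppose that $w_i\sim c\,i^{-1}(\log i)^{-a-1}$ with $a,c>0$, and let $F(x)=\sum_{\log i>x}w_i\sim(c/a)x^{-a}$. Put $x=\log t$. Almost surely, up to errors $O(x^{-a-1}\log^2x)$,*
$$\begin{aligned}N_t/t&=F(x)+\theta F(x/s),&\qquad E_t/t&=(1-\theta)F(x)+\theta F\big(\tfrac{x}{1+s}\big),\\ C_t/t&=F(x)-\theta F(x/s),& K_t/t&=\theta F\big(\tfrac{x}{1+s}\big)-\theta F(x).\end{aligned}$$

The ranked atoms of the Poisson processes in Corollary 3.4 satisfy this hypothesis. The model can therefore be run on RapidBeta weights.

**Theorem 4.2.** *Each of the following holds almost surely for some rank attachment model.*

1. *Given $d>2$ and $\gamma\in[0,1)$: $d_t\ge d$ and $C_t\ge\gamma N_t$ for all large $t$, and $N_t^{(e)}=\Theta(N_t(\log N_t)^{a(d,\gamma)})$.*
2. *Given $a>0$ and $\gamma\in[0,1]$: $N_t^{(e)}=\Theta(N_t(\log N_t)^a)$, $C_t/N_t\to\gamma$, and $K_t/N_t\to\Psi(a,\gamma)$.*
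3. *Given a gauge $H$ and $s\in(0,1]$:*
$$\log\frac{N_t^{(e)}}{N_t}\sim H(\log N_t),\qquad\log d_t\sim H(\log N_t)-H\Big(\frac{\log N_t}{1+s}\Big),$$
*and $C_t\sim N_t$ if $s<1$.*

Parts 1 and 2 match Theorems 3.1 and 3.2, and part 3 with $s=1$ matches Theorem 3.5. With $s<1$, part 3 shows that the obstruction ends beyond the polylogarithmic range: every gauge allows a diverging average degree together with an almost spanning component.

## 5 Conclusion

For standard sequences, equation (1) gives the exact trade-off between sparsity, average degree and the size of the giant component. At regular polylogarithmic rates, an almost spanning component forces a star forest up to $o(N)$ edges.

Theorem 3.2 controls only a lower limit, and we have not determined how often an irregular sequence can exceed it. It would also be useful to know the analogue of (1) when each step adds a dependent batch of at most $k$ edges.

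---

## A Asymptotic notation

Constants in $O$, $\Omega$ and $\Theta$ may depend on the model and on the realization. Logarithms are natural, and $u\wedge v=\min(u,v)$.

If $H$ is a gauge, then $H(x)=o(x)$, and $H'$ has index $\beta-1$ for some $\beta\in[0,1]$. By Karamata's theorem, $H$ is regularly varying with index $\beta$. By the uniform convergence theorem,
$$H(vx)-H(ux)=\Big(\int_u^vy^{\beta-1}dy+o(1)\Big)xH'(x) \tag{2}$$
locally uniformly in $u,v>0$. Both theorems are in Bingham et al. (1987, Section 1.5).

## B Main lemmas

**Reduction to independent draws.** We show that, after conditioning, there are $m>0$ and a probability distribution $\mu$ on pairs of distinct integers with the following property. For all large $t$, the graph $\overline{\mathcal G}_t$ is formed by the first $mt+O(t^{2/3})$ terms of an i.i.d. sequence with law $\mu$.

In a graph frequency model, condition on the $w_{ij}$. Give each pair a Poisson clock of rate $-\log(1-w_{ij})$, and add it at step $t$ if its clock rings in $(t-1,t]$. The finitely many pairs with $w_{ij}=1$ are always added, and we give them clocks of rate 1. Let $m<\infty$ be the total rate, and write the individual rates as $m\mu_{ij}$. Eventually $\overline{\mathcal G}_t$ consists of the pairs that have rung by time $t$, and the number of rings is $mt+O(t^{2/3})$ a.s.

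In a single-edge model, we use the representation of Crane & Dempsey (2016); see also Janson (2018, Section 4). Conditionally on a random measure, the edges are i.i.d. Each endpoint either belongs to a fixed countable set or is a *blip*, a vertex used by no other edge. If there are no blips, the property holds with $m=1$.

Suppose instead that blips have positive probability. Then $N_t=\Theta(t)$. Inner edges contain no blips, and $t$ draws from a countable distribution take $o(t)$ distinct values a.s. Hence $K_t=o(N_t)$ and $\limsup d_t\le2$, and the theorems of Section 3 hold trivially. We exclude this case from now on.

In both classes, $N_t^{(e)}/t$ converges a.s. to a positive finite limit, by the strong law.

**Three random variables.** Put $\mu_i=\sum_j\mu_{ij}$, so that $\sum_i\mu_i=2$. For a pair $\{i,j\}$ with law $\mu$, define
$$U=-\log\min(\mu_i,\mu_j),\qquad V=-\log\max(\mu_i,\mu_j),\qquad Y=-\log\mu_{ij},$$
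and $W=(Y-U-V)_+$. Then
$$0\le V\le U\le Y\le U+V+W,\qquad\mathbb Ee^W\le1+\sum_{i<j}\mu_i\mu_j\le3. \tag{3}$$
This is a pointwise form of the subadditivity of entropy.

Let $g(y)=(1-e^{-y})/y$. For $X\in\{U,V,Y\}$, put
$$T_X(x)=\mathbb P(X>x),\qquad G_X(x)=\mathbb E\,g(e^{x-X}),\qquad\rho_X(x)=\mathbb Ee^{-|x-X|},$$
and let $r(x)=\rho_U(x)+\rho_V(x)+\rho_Y(x)+e^{-x/3}$. The function $g$ is decreasing, with $g(1)>1/2$ and $g(y)\le\min(1,1/y)$. So for $\varepsilon\in(0,1)$ and $h>0$,
$$\tfrac12T_X(x)\le G_X(x)\le T_X((1-\varepsilon)x)+e^{-\varepsilon x}, \tag{4}$$
$$\rho_X(x)\le T_X(x-h)-T_X(x+h)+e^{-h}. \tag{5}$$

Let $L_t$ count the leaves of $\overline{\mathcal G}_t$, and let $I_t$ count its isolated edges. Then
$$K_t=E_t-L_t+I_t,\qquad C_t\le\max(2,\,N_t-2I_t). \tag{6}$$
For any of these counts $Q$, write $\hat Q(x)=e^{-x}Q_{\lceil e^x/m\rceil}$.

**Lemma B.1.** *Almost surely, uniformly in $x\ge0$,*
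$$\hat N=G_U+G_V+O(e^{-x/3}),\qquad\hat E=G_Y+O(e^{-x/3}). \tag{7}$$
*Moreover, up to errors $O(r(x))$,*
$$\hat N=T_U+T_V,\qquad\hat I=T_V,\qquad\hat E=T_Y,\qquad\hat K=T_Y-T_U. \tag{8}$$
*The term $\rho_Y$ is not needed in the errors for $\hat N$ and $\hat I$.*

*Proof.* Fix $Q\in\{N,E,L,I\}$. Let $Q[n]$ be its value after $n$ draws from $\mu$, and let $q_Q(z)$ be its mean after a Poisson$(z)$ number of draws.

Adding a draw changes $Q$ by at most 2. Hence $q_Q$ is 2-Lipschitz and $|\mathbb EQ[n]-q_Q(n)|\le2\sqrt n$. Replacing a draw changes $Q$ by at most 4, so the bounded differences inequality gives
$$\mathbb P\big(|Q[n]-\mathbb EQ[n]|>n^{2/3}\big)\le2e^{-n^{1/3}/8}.$$
By Borel–Cantelli and the reduction above, $\hat Q(x)=q_Q(z)/z+O(e^{-x/3})$ a.s., where $z=e^x$.

Now
$$\frac{q_N(z)}z=\sum_i\mu_ig(z\mu_i)=G_U(x)+G_V(x),\qquad\frac{q_E(z)}z=\sum_{i<j}\mu_{ij}g(z\mu_{ij})=G_Y(x),$$
which proves (7). A vertex touched by exactly one draw is a leaf, so
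$$\mathbb E\exp(-e^{x-U})+\mathbb E\exp(-e^{x-V})\le q_L(z)/z\le G_U(x)+G_V(x).$$

Next suppose that $\mu_i\ge\mu_j$. The pair $\{i,j\}$ is an isolated edge if it is drawn once and no other draw touches $i$ or $j$. This has probability at least $z\mu_{ij}e^{-2z\mu_i}$. Conversely, it can be an isolated edge only if some draw touches $i$ and the first such draw is $\{i,j\}$. This has probability $z\mu_{ij}g(z\mu_i)$. Hence
$$\mathbb E\exp(-2e^{x-V})\le q_I(z)/z\le G_V(x).$$

Each of $g(y)$, $e^{-y}$ and $e^{-2y}$ is within $2\min(y,1/y)$ of $\mathbf 1_{\{y<1\}}$. Taking $y=e^{x-X}$ gives the first three estimates of (8), together with $\hat L=T_U+T_V+O(r)$. The fourth follows from (6). ∎

Since $N_t=O(t)$ and $N_t^{(e)}=\Theta(t)$, equations (4) and (7) give, for $p>0$,
$$T_U(x)=O(x^{-p})\quad\Longrightarrow\quad N_t^{(e)}=\Omega\big(N_t(\log N_t)^p\big). \tag{9}$$

**Lemma B.2.** *Let $p>0$, and put $M_X=\mathbb E(X\wedge b)^p=\int_0^bT_X(x)\,px^{p-1}dx$. If $\mathbb EU^p=\infty$, then as $b\to\infty$,*
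$$M_Y\le\mathbb E(U\wedge b+V\wedge b)^p+o(M_U),\qquad\int_0^br(x)\,px^{p-1}dx=o(M_U).$$

*Proof.* We have $M_U\to\infty$. By (3), for every $\varepsilon>0$,
$$(Y\wedge b)^p\le(1+\varepsilon)(U\wedge b+V\wedge b)^p+c_\varepsilon W^p.$$
Here $\mathbb EW^p<\infty$ and $\mathbb E(U\wedge b+V\wedge b)^p\le2^pM_U$. This proves the first claim, and also shows that $M_Y=O(M_U)$.

For the second claim, set
$$J_p(y)=\int_0^\infty e^{-|x-y|}px^{p-1}dx=O\big(1+y^{(p-1)_+}\big). \tag{10}$$
If $x\le b$, then $|x-X|\ge|x-X\wedge b|$. Therefore, for every $\varepsilon>0$,
$$\int_0^b\rho_X(x)\,px^{p-1}dx\le\mathbb EJ_p(X\wedge b)\le\varepsilon M_X+c'_\varepsilon.$$
The term $e^{-x/3}$ contributes $O(1)$. ∎

**Lemma B.3.** *Consider a graph frequency model with fixed $w_{ij}$. Suppose that, for all large $t$, we have $2\le n_t\le t$ and $t\sum_{j<i}w_{ij}\ge3\log t$ for all $2\le i\le n_t$. Then almost surely*
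$$C_t\ge N_t-2t\sum_{n_t<j<i}w_{ij}-O(t^{2/3}).$$

*Proof.* A vertex $2\le i\le n_t$ has no smaller neighbour with probability at most $t^{-3}$. By a union bound and Borel–Cantelli, all vertices up to $n_t$ eventually lie in one component.

Every vertex outside that component is on an edge whose endpoints both exceed $n_t$. The number of such edges, with multiplicity, is a sum of independent Bernoulli variables with mean $t\sum_{n_t<j<i}w_{ij}\le\Lambda t$. By Bernstein's inequality and Borel–Cantelli, it is eventually within $t^{2/3}$ of its mean. ∎

## C Proof of Theorem 3.1

Write $a=a(d,\gamma)$ and $\lambda=((1+\gamma)/d)^{1/a}$. By (1), $1-\lambda=((1-\gamma)/d)^{1/a}$, so $\lambda\in[1/2,1)$. Put $A=\lambda^{1-a}$ and $B=(1-\lambda)^{1-a}$. Then $B\ge A$ and
$$A(1+\gamma)+B(1-\gamma)=\lambda d+(1-\lambda)d=d.$$

For large $t$ we have $C_t>2$, because $d_t>2$. So (6) gives $2I_t\le(1-\gamma)N_t$, and
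$$E_t\ge\tfrac d2N_t\ge AN_t+(B-A)I_t.$$
By (8), there is a constant $c_1$ such that
$$AT_U(x)+BT_V(x)\le T_Y(x)+c_1r(x)\qquad(x\ge0). \tag{11}$$

**Moments below $a$.** Let $1\le p<a$. Convexity gives $(u+v)^p\le\lambda^{1-p}u^p+(1-\lambda)^{1-p}v^p$. If $\mathbb EU^p=\infty$, we integrate (11) against $px^{p-1}dx$ on $[0,b]$ and apply Lemma B.2 to obtain
$$AM_U+BM_V\le\lambda^{1-p}M_U+(1-\lambda)^{1-p}M_V+o(M_U).$$
This is impossible, since $\lambda^{1-p}<A$ and $(1-\lambda)^{1-p}<B$. So $U$ has finite moments of every order below $a$. By (3), so does $Y$.

**The critical order.** Define the convex function
$$\phi_b(y)=\int_0^ya(x\wedge b)^{a-1}dx.$$
It grows linearly, so $\mathbb E\phi_b(Y)<\infty$. By (10) and $\mathbb EY^{a-1}<\infty$, the integral $\int_0^\infty r(x)x^{a-1}dx$ is finite. Integrating (11) against $\phi_b'$ therefore gives, uniformly in $b$,
$$A\,\mathbb E\phi_b(U)+B\,\mathbb E\phi_b(V)\le\mathbb E\phi_b(Y)+O(1). \tag{12}$$

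By (3), $\phi_b(Y)\le\phi_b(U+V)+aWY^{a-1}$. The last term has finite mean by Hölder's inequality. Convexity and the identity $\phi_b(u/\lambda)=\lambda^{-a}\phi_{\lambda b}(u)$ give
$$\phi_b(U+V)\le\lambda\phi_b\Big(\frac U\lambda\Big)+(1-\lambda)\phi_b\Big(\frac V{1-\lambda}\Big)=A\phi_{\lambda b}(U)+B\phi_{(1-\lambda)b}(V).$$
Since $\phi_{(1-\lambda)b}\le\phi_b$, substitution in (12) yields
$$\mathbb E[\phi_b(U)-\phi_{\lambda b}(U)]=O(1).$$

The function $\phi_b-\phi_{\lambda b}$ is nonnegative and nondecreasing. Its value at $b$ is $(1-\phi_\lambda(1))b^a$, and $\phi_\lambda(1)<1$ because $a>1$. Hence $T_U(b)=O(b^{-a})$, and (9) completes the proof. ∎

## D Proofs of the results on inner edges

### D.1 Proof of Theorem 3.2

Fix $p>a$. By (9) and Markov's inequality, the first hypothesis forces $\mathbb EU^p=\infty$.

Write $\langle Q\rangle=\int_0^b\hat Q(x)\,px^{p-1}dx$. By Lemmas B.1 and B.2, up to errors $o(M_U)$,
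$$\langle N\rangle=M_U+M_V,\qquad\langle I\rangle=M_V,\qquad\langle K\rangle=M_Y-M_U.$$
In particular $\langle N\rangle\to\infty$, so bounded ranges of $x$ are negligible in these integrals. Put $\gamma_b=(M_U-M_V)/(M_U+M_V)\in[0,1]$. Using (6) and the second hypothesis, we get
$$\liminf_{b\to\infty}\gamma_b\ge\gamma,\qquad\liminf_{t\to\infty}\frac{K_t}{N_t}\le\liminf_{b\to\infty}\frac{M_Y-M_U}{M_U+M_V}.$$

If $p\ge1$, Lemma B.2 and Minkowski's inequality give
$$M_Y\le(M_U^{1/p}+M_V^{1/p})^p+o(M_U).$$
If $p\le1$, then $(u+v)^p-u^p$ is nonincreasing in $u$, so it is at most $(2^p-1)v^p$ for $u\ge v$. Hence
$$M_Y\le M_U+(2^p-1)M_V+o(M_U).$$

In both cases, $(M_Y-M_U)/(M_U+M_V)\le\Psi(p,\gamma_b)+o(1)$. Thus $\liminf K_t/N_t\le\Psi(p,\gamma)$. Let $p\downarrow a$. ∎

### D.2 Proof of Theorem 3.3

The growth hypothesis gives $\log N_t\sim\log t$, and then $\hat N(x)\sim c_2x^{-a}$ for some $c_2>0$. So $\hat N(x-\log2)-\hat N(x)=o(x^{-a})$. Since
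$$g(y/2)-g(y)=\frac{(1-e^{-y/2})^2}y\ge\tfrac17\min(y,1/y),$$
equation (7) gives $\rho_U+\rho_V=o(x^{-a})$.

By (6), $I_t=o(N_t)$. Lemma B.1 now gives $T_V(x)=o(x^{-a})$ and $T_U(x)\sim c_2x^{-a}$. By (3), for $0<\varepsilon<1/2$,
$$T_U(x)\le T_Y(x)\le T_U((1-2\varepsilon)x)+T_V(\varepsilon x)+3e^{-\varepsilon x}.$$
Hence $T_Y(x)\sim c_2x^{-a}$. Equation (5) with $h=\sqrt x$ then gives $\rho_Y=o(x^{-a})$.

By (8), $K_t=o(N_t)$. Finally $C_t-1\le E_t\le N_t+K_t$, so $d_t\to2$. ∎

### D.3 Proof of Corollary 3.4

Kilian (2026, Theorem C.1) proves that, almost surely,
$$N_t^{(e)}\sim\Lambda t,\qquad N_t\sim\frac ca\Big(\sum_iw_i\Big)\frac{t}{(\log t)^{a}}.$$

Rank the atoms in decreasing order. The numbers $\int_{w_i}^1\nu$ are the arrival times of a unit-rate Poisson process, so they are asymptotic to $i$. Since $\int_w^1\nu\sim cw^{-1}(\log(1/w))^{-a-1}$, we obtain $w_i\sim c\,i^{-1}(\log i)^{-a-1}$.

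Lemma B.3 applies with $n_t=\sqrt t$, because $tw_1w_i\ge t^{1/2-o(1)}$ for $i\le\sqrt t$. It gives $N_t-C_t=O(t(\log t)^{-2a})$. Theorem 3.3 gives the remaining claims. ∎

## E Proof of Theorem 3.5

Fix $\eta\in(0,1/3)$, and put $\kappa(u)=\int_u^1y^{\beta-1}dy$. Choose $\varepsilon\in(0,1/4)$ so small that $\lambda=1/2-\varepsilon$ satisfies
$$(1-\varepsilon)\kappa(1/2)>(1-\eta)\kappa(\lambda).$$
By (3), (4) and (7),
$$T_U(x)\le2\hat N(x)+O(e^{-x/3}),\qquad\hat E(x)\le T_U(\lambda x)+O(e^{-\varepsilon x}).$$

Let $t=\lceil e^x/m\rceil$. If $\hat N(x)\le e^{-\varepsilon x}$, then $T_U(x)=O(e^{-\varepsilon x})$.

Otherwise $(1-\varepsilon)x\le\log N_t\le x+O(1)$. The hypothesis and (2) then give
$$\log d_t\ge\big((1-\varepsilon)\kappa(1/2)-o(1)\big)xH'(x)\ge(1-\eta)[H(x)-H(\lambda x)]+\log8$$
for large $x$. Since $\hat N=2\hat E/d_t$, in either case
$$T_U(x)\le\tfrac12e^{-(1-\eta)[H(x)-H(\lambda x)]}\,T_U(\lambda x)+O(e^{-\varepsilon x}).$$

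Put $f=e^{(1-\eta)H}T_U$. Because $H(x)=o(x)$, we have $f(x)\le\frac12f(\lambda x)+1$ for large $x$. As $f$ is locally bounded, it is bounded. Equations (4) and (7) now give
$$-\log\hat N(x)\ge(1-\eta)H((1-\eta)x)-O(1)\ge\big((1-\eta)^2-o(1)\big)H(x).$$
Let $\eta\downarrow0$, and use $N_t^{(e)}=\Theta(e^x)$ and $\log N_t\le x+O(1)$. ∎

## F Proofs for the rank attachment model

In this model $\sum_{j<i}w_{ij}=w_i$. For $j<i$, the clock rates satisfy $w_{ij}\le m\mu_{ij}=w_{ij}(1+O(w_i))$. For $j\ge2$ we have $\sum_{i>j}w_{ij}\le\Lambda/j$, because only indices with $k_i\ge j$ contribute. Hence
$$w_j\le m\mu_j=O(w_j+1/j). \tag{13}$$

### F.1 Proof of Theorem 4.1

Put $\delta(x)=x^{-a-1}\log^2x$. The assumption on $w_i$ gives
$$F(x+O(\log^2x))=F(x)+O(\delta(x)). \tag{14}$$

**Tails.** We generate a pair with law $w_{ij}/\Lambda$ as follows. Choose $i$ with probability $w_i/\Lambda$. Independently, draw $Z$ from Bernoulli$(\theta)$ and $\xi$ uniformly from $(0,1)$. Set $j=1$ if $Z=0$, and $j=\lceil\xi k_i\rceil$ if $Z=1$.

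The variables $U,V,Y,\log j$ are all $O(\log i)$. More precisely,
$$(U,V,Y,\log j)=(1,\,sZ,\,1+sZ,\,sZ)\log i+O\big(\log\log(i+2)+\log(1/\xi)\big). \tag{15}$$
For $\log j$ this is immediate, and for $U$ and $V$ it then follows from (13). For $Y$ there are three cases.

- If $Z=0$, then $(1-\theta)w_i\le w_{ij}\le w_i$.
- If $Z=1$ and $j\ge2$, then $w_{ij}=\theta w_i/k_i$.
- If $Z=1$ and $j=1$, then $\xi\le1/k_i$, so the error term absorbs $\log i$.

The event $\log(1/\xi)>\log^2x$ has probability $O(\delta)$, and we discard it. Consider a coordinate of (15) whose coefficient is $\sigma>0$. It exceeds $x$ if $\sigma\log i>x+c_3\log^2x$, and does not if $\sigma\log i\le x-c_3\log^2x$. A coordinate with coefficient zero is bounded.

If any coordinate exceeds $x$, then $\log i=\Omega(x)$. On such pairs, $m\mu_{ij}/w_{ij}$ differs from 1 by an amount exponentially small in $x$. So by (14), up to errors $O(\delta)$,
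$$mT_U=F(x),\qquad mT_V=\theta F(x/s),\qquad mT_Y=(1-\theta)F(x)+\theta F\big(\tfrac x{1+s}\big),$$
and also
$$\sum_{e^x<j<i}w_{ij}=\theta F(x/s). \tag{16}$$

**Counts.** Equation (5) with $h=\log^2x$ gives $r=O(\delta)$. We have $Q_t=mt\,\hat Q(\log(mt))$, and the shift by $\log m$ is absorbed by (14). Hence (8) gives the formulas for $N_t$, $E_t$ and $K_t$. It also gives $I_t/t=\theta F(x/s)+O(\delta)$.

**Largest component.** The upper bound on $C_t$ follows from (6). For the lower bound, take $n_t=te^{-\log^2x}$. For $2\le i\le n_t$ we have $tw_i=\Omega(e^{\log^2x}x^{-a-1})$, which eventually exceeds $3\log t$. Lemma B.3, (14) and (16) give
$$C_t\ge N_t-2t\theta F(x/s)-O(t\delta).\qquad∎$$

### F.2 Proof of Theorem 4.2

In parts 1 and 2, put $\omega=(1-\gamma)/(1+\gamma)$. In both, Theorem 4.1 will give $N_t=\Theta(t(\log t)^{-a})$, which is the required edge count.

**Part 1.** Take $a=a(d,\gamma)$, $\theta=1$ and $s=\omega^{1/a}$. By (1),
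$$2(1+s)^a=d(1+s^a).$$
Set $w_i=f(\log(i-1))-f(\log i)$, where $f(x)=\frac12(1+x)^{-a}+\frac12(1+x)^{-a-1/2}$. Theorem 4.1 applies, and
$$F(x)=\tfrac12x^{-a}+\tfrac12x^{-a-1/2}+O(x^{-a-1}).$$
The terms of order $x^{-a}$ cancel in the following two differences:
$$2E_t-dN_t=\tfrac12tx^{-a-1/2}\big[2(1+s)^{a+1/2}-d(1+s^{a+1/2})+o(1)\big],$$
$$C_t-\gamma N_t=\tfrac12tx^{-a-1/2}\big[(1-\gamma)(1-\sqrt s)+o(1)\big].$$
The first is eventually positive, because $\sqrt{1+s}>1\ge\sqrt s$. If $\gamma>0$, then $s<1$ and the second is eventually positive too. If $\gamma=0$, the condition on $C_t$ holds automatically.

**Part 2.** Take any weights as in Theorem 4.1. Then
$$\frac{C_t}{N_t}\to\frac{1-\theta s^a}{1+\theta s^a},\qquad\frac{K_t}{N_t}\to\frac{\theta((1+s)^a-1)}{1+\theta s^a}.$$
If $a\ge1$ and $\gamma<1$, choose $(s,\theta)=(\omega^{1/a},1)$. Otherwise choose $(s,\theta)=(1,\omega)$. In each case the limits are $\gamma$ and $\Psi(a,\gamma)$.

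**Part 3.** Take $\theta=1$ and $w_i=e^{-H(\log(i-1))}-e^{-H(\log i)}$. Then $\sum_{\log i>x}w_i\sim e^{-H(x)}$, and the mean value theorem gives $w_i=i^{-1+o(1)}$.

By (13), $U\sim\log i$ and $Y\sim(1+s)\log i$ as $i\to\infty$, uniformly in $j\le k_i$. We also have $G_V\le G_U$. So (2), (4) and (7) give, with $x=\log t$,
$$\log(N_t/t)=-H(x)+o(xH'(x)),\qquad\log(E_t/t)=-H\big(\tfrac x{1+s}\big)+o(xH'(x)).$$
In particular, $\log N_t\sim x$. By (2), $H(x)-H(x/(1+s))$ has order $xH'(x)$, and hence $xH'(x)=O(H(x))$. Both asymptotic formulas follow.

Finally, if $s<1$, choose $s'\in(s,1)$ and apply Lemma B.3 with $n_t=t^{s'}$. Its hypothesis holds because $tw_i\ge t^{1-s'-o(1)}$ for $2\le i\le n_t$. A pair with $n_t<j\le k_i$ has $\log i\ge s'x/s-o(1)$. Therefore
$$N_t-C_t=O\big(te^{-H(s'x/s)}+t^{2/3}\big),$$
and this is $o(N_t)$ by (2). ∎
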